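\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{algorithm}[proposition]{Algorithm}
\newtheorem{assumption}[proposition]{Assumption}
\newenvironment{proof}{{\noindent \bf Proof:}}{\hfill $\Box$ \vspace*{4mm}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\cv}{\mathcal{V}}
\newcommand{\cz}{\mathcal{Z}}
\newcommand{\Rnn}{{\mathbb R}^{n\times n}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\oX}{\overline{X}}
\newcommand{\he}{\widehat{\eta}}

\begin{document}

\title{A Short Convergence Proof for a Riemannian Inexact Newton-CG Method: Regular Accumulation Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
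\maketitle

\begin{abstract}
Zhao, Bai, and Jin introduced a Riemannian inexact Newton-CG method for the nonnegative inverse eigenvalue problem. Their main result concerns an infinite sequence of iterates with an accumulation point at which the differential is surjective: that point is a solution, and the whole sequence converges to it quadratically. We give a short, self-contained proof under the same hypotheses. Near such a point, the length of a step is at most a multiple of the decrease in the residual, and the new residual is at most a multiple of the square of that decrease. Both conclusions follow in a few lines. The proof also covers the problem with prescribed entries.
\end{abstract}

\section{Introduction}
A real matrix is called nonnegative if it has no negative entry. The nonnegative inverse eigenvalue problem (NIEP) asks for such a matrix with a given spectrum:

\medskip
{\bf NIEP.} {\em From a list $\lambda_1,\ldots,\lambda_n$ of complex numbers that is closed under conjugation, construct a nonnegative matrix of order $n$ having this list as its spectrum.}
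\medskip

Background can be found in \cite{CG05,JMPP}, and a projection algorithm in \cite{O06}. Zhao, Bai, and Jin \cite{ZBJ17} approach the NIEP through an under-determined equation $G(X)=\mathbf 0$ on a matrix manifold, which they solve by a regularized inexact Newton method with backtracking. They show that if the method generates an infinite sequence $\{X^k\}$ with an accumulation point $\oX$ that is regular, meaning that $\D G(\oX)$ is surjective, then $G(\oX)=\mathbf 0$ and $X^k\to\oX$ quadratically \cite[Theorems 3.5 and 3.7]{ZBJ17}.

The pattern of their proof goes back to Eisenstat and Walker \cite{EW94} and, for under-determined systems, to Simonis \cite{S06}. After pseudoinverse and eigenvalue estimates for the Newton direction, it has four stages. The residual is driven to zero by means of a divergent series. Repeated excursions of the iterates away from $\oX$ are excluded by contradiction. Full steps are shown to be accepted eventually. Finally, the rate is obtained by summing a geometric series. Chiang, Lin, and Jin \cite{CLJ18} go through the same stages for a method without regularization. Related methods are analyzed in \cite{WZB20,ZYBJ21}, in part by reference to the estimates of Zhao, Bai, and Jin.

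In this paper we derive the result from one lemma about a single step. With $r_k:=\|G(X^k)\|_F$, it says that, for $X^k$ near a regular point,
\[
\dist(X^k,X^{k+1})\le C(r_k-r_{k+1}),\qquad r_{k+1}\le C(r_k-r_{k+1})^2,
\]
whether or not the step was shortened. The first inequality makes $\min\{\dist(X^k,\oX),\rho\}+Cr_k$ nonincreasing for a small $\rho>0$, and this gives $X^k\to\oX$. The second gives $r_k\to0$ and, together with the first, the quadratic rate. The pseudoinverse and eigenvalue estimates, the divergent and geometric series, the excursion argument, and the full-step lemma are no longer needed. The lemma itself uses only compactness and Taylor's formula.

Several ingredients are known. The first inequality underlies \cite[Theorem 3.5]{EW94} and the corresponding proofs in \cite{CLJ18,ZBJ17}. Bounding distance by the decrease of a function is also the idea of Caristi's theorem \cite{C76} and of finite-length arguments for descent methods \cite{AMA05}. Examining the last rejected trial step is standard \cite{EW94}, and Polyak and Tremba \cite{PT17} use the fact that a damped Newton step lowers the residual by a fixed amount. Our contribution is the shorter route: the second inequality, which treats damped and full steps together, and the use of the truncated distance.

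We write $A\odot B$ for the Hadamard product, $\|\cdot\|_F$ for the Frobenius norm, $\co(n)$ for the orthogonal group, and $\ca^*$ for the adjoint of a linear operator $\ca$. On a Riemannian manifold $\cm$, the tangent space at $X$ is $T_X\cm$, its norm is $\|\cdot\|$, and the Riemannian distance is $\dist$.

Section \ref{sec:method} recalls the equation and the algorithm. Section \ref{sec:conv} contains the proof, section \ref{sec:ext} gives two extensions, and section \ref{sec:concl} concludes.

\section{Riemannian inexact Newton-CG method}\label{sec:method}
The equation and the algorithm in this section are those of \cite{ZBJ17}.

\subsection{Reformulation}
Let $\Lambda\in\Rnn$ be block diagonal, with a block $\left[\begin{smallmatrix}a&b\\-b&a\end{smallmatrix}\right]$ for each prescribed nonreal pair $a\pm b\sqrt{-1}$ and a block of order one for each prescribed real eigenvalue. Put
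\[
\cv:=\{V\in\Rnn \mid V_{ij}=0 \text{ whenever } i\ge j \text{ or } \Lambda_{ij}\ne0\},\qquad
\cm:=\Rnn\times\co(n)\times\cv,
\]
and give $\cm$ the metric induced by the Frobenius inner product. The equation to be solved is
\begin{equation}\label{eq:G}
G(X):=S\odot S-Q(\Lambda+V)Q^T=\mathbf 0,\qquad X=(S,Q,V)\in\cm .
\end{equation}
The matrix $\Lambda+V$ is block triangular with the same diagonal blocks as $\Lambda$. Hence every zero of $G$ yields a solution $S\odot S$ of the NIEP.

Let $R$ be the retraction described in Appendix A. We use only that $R$ is a smooth map from the tangent bundle to $\cm$ whose restriction $R_X$ to $T_X\cm$ satisfies $R_X(0)=X$ and $\D R_X(0)=\mathrm{id}$. In particular, $G\circ R_X$ has value $G(X)$ and derivative $\D G(X)$ at the origin.

\subsection{Riemannian inexact Newton-CG method}
We abbreviate $r_k:=\|G(X^k)\|_F$ and $\ca_k:=\D G(X^k)$.

\begin{algorithm}\label{alg}
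{\rm (\cite[Algorithm 2.1]{ZBJ17})}
\begin{description}
\item[Step 0.] Fix $X^0\in\cm$, $\overline\sigma_{\max},\overline\eta_{\max},\he_{\max}\in[0,1)$, $t\in(0,1)$, and $0<\theta_{\min}<\theta_{\max}<1$. Start with $k=0$.

\item[Step 1.] With $\overline\sigma_k:=\min\{\overline\sigma_{\max},r_k\}$ and $\overline\eta_k:=\min\{\overline\eta_{\max},r_k\}$, use the conjugate gradient (CG) method to find $Z_k\in\Rnn$ satisfying
\begin{gather}
\|\ca_k\ca_k^*Z_k+\overline\sigma_kZ_k+G(X^k)\|_F\le\overline\eta_kr_k,\label{eq:tol1}\\
\he_k:=\|\ca_k\ca_k^*Z_k+G(X^k)\|_F/r_k\le\he_{\max}.\label{eq:tol2}
\end{gather}
The search direction is $\xi_k:=\ca_k^*Z_k$.

\item[Step 2.] Start from $\alpha=1$. As long as the test
\begin{equation}\label{eq:test}
\|G(R_{X^k}(\alpha\xi_k))\|_F\le\big(1-t\alpha(1-\he_k)\big)r_k
\end{equation}
fails, multiply $\alpha$ by some $\theta\in[\theta_{\min},\theta_{\max}]$. Call the accepted value $\alpha_k$, and put $X^{k+1}:=R_{X^k}(\alpha_k\xi_k)$.

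\item[Step 3.] Increase $k$ by one and return to {\bf Step 1}.
\end{description}
\end{algorithm}

In \cite{ZBJ17}, Step 2 is written in the variables $\Delta X^k=\alpha\xi_k$ and $\eta_k=1-\alpha(1-\he_k)$; the iterates are the same. The loop is finite, because $t<1$ and the left side of (\ref{eq:test}) is at most $(1-\alpha(1-\he_k))r_k+o(\alpha)$ as $\alpha\to0^+$.

As in \cite{ZBJ17}, the convergence theorems concern an infinite sequence of iterates. Thus $r_k>0$ and Step 1 is completed for every $k$. Each step follows a continuous curve, so the iterates and their accumulation points lie in one component of $\cm$, on which $\dist$ is finite.

\section{Convergence analysis}\label{sec:conv}
Let $\{X^k\}$ be an infinite sequence generated by Algorithm \ref{alg}. By (\ref{eq:tol2}) and (\ref{eq:test}),
\begin{equation}\label{eq:dec}
r_k-r_{k+1}\ge t(1-\he_{\max})\,\alpha_kr_k .
\end{equation}
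In particular, $\{r_k\}$ decreases and therefore converges.

\subsection{Global convergence}
We begin with the estimate for a single step.

\begin{lemma}\label{lem}
Let $\D G(\oX)$ be surjective at a point $\oX\in\cm$. Then there are $\rho,C>0$ such that, for every $k$ with $\dist(X^k,\oX)\le\rho$,
\begin{equation}\label{eq:key}
\dist(X^k,X^{k+1})\le C(r_k-r_{k+1})\qquad\text{and}\qquad r_{k+1}\le C(r_k-r_{k+1})^2 .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\rho$ so that the closed ball $B$ of radius $\rho$ about $\oX$ is compact and $\D G$ is surjective throughout $B$. We consider only indices with $X^k\in B$, and all constants are positive and independent of $k$. By (\ref{eq:dec}), it suffices to prove (\ref{eq:key}) with $\alpha_kr_k$ in place of $r_k-r_{k+1}$.

By compactness, $\ca_k^*$ and $(\ca_k\ca_k^*)^{-1}$ are uniformly bounded. Since (\ref{eq:tol2}) gives $\|\ca_k\ca_k^*Z_k\|_F\le2r_k$, there is a constant $c_1$ with
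\begin{equation}\label{eq:size}
\|Z_k\|_F\le c_1r_k,\qquad \|\xi_k\|\le c_1r_k .
\end{equation}
Then (\ref{eq:tol1}) and the triangle inequality give
\begin{equation}\label{eq:lin}
\he_kr_k\le\overline\eta_kr_k+\overline\sigma_k\|Z_k\|_F\le(1+c_1)r_k^2 .
\end{equation}

The vectors $\alpha\xi_k$, $0\le\alpha\le1$, lie in the compact set $\{\xi\in T_X\cm\mid X\in B,\ \|\xi\|\le c_1r_0\}$. On this set, the first derivative of $R_X$ and the second derivative of $G\circ R_X$ are bounded. Estimating the length of the curve $\alpha\mapsto R_{X^k}(\alpha\xi_k)$, $0\le\alpha\le\alpha_k$, we get $\dist(X^k,X^{k+1})\le c_2\alpha_kr_k$, which is the first claim. Taylor's formula gives, for all $\alpha\in[0,1]$,
\begin{align}
\|G(R_{X^k}(\alpha\xi_k))\|_F
&\le\big\|(1-\alpha)G(X^k)+\alpha\big(G(X^k)+\ca_k\xi_k\big)\big\|_F+c_3(\alpha r_k)^2\nonumber\\
&\le\big(1-\alpha(1-\he_k)\big)r_k+c_3(\alpha r_k)^2 .\label{eq:taylor}
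\end{align}

If $\alpha_k=1$, then (\ref{eq:lin}) and (\ref{eq:taylor}) yield $r_{k+1}\le(1+c_1+c_3)(\alpha_kr_k)^2$.

If $\alpha_k<1$, then the last rejected value $\alpha$ satisfies $\alpha_k\ge\theta_{\min}\alpha$. As this value obeys (\ref{eq:taylor}) but violates (\ref{eq:test}), we have $c_3\alpha r_k>(1-t)(1-\he_k)$. Hence
\begin{equation}\label{eq:damped}
\alpha_kr_k\ge\gamma:=\theta_{\min}(1-t)(1-\he_{\max})/c_3>0,
\end{equation}
and so $r_{k+1}\le r_0\le r_0\gamma^{-2}(\alpha_kr_k)^2$. The second claim thus holds in both cases.
\end{proof}

The hypothesis of the two theorems is that of \cite[Assumption 3.4]{ZBJ17}.

\begin{assumption}\label{ass}
The infinite sequence $\{X^k\}$ generated by Algorithm {\rm\ref{alg}} has an accumulation point $\oX$ at which $\D G(\oX)$ is surjective.
\end{assumption}

From now on, $\rho$ and $C$ are as in Lemma \ref{lem}, and $e_k:=\dist(X^k,\oX)$.

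\begin{theorem}\label{th:global}
Under Assumption {\rm\ref{ass}}, $X^k\to\oX$ and $G(\oX)=\mathbf 0$.
\end{theorem}

\begin{proof}
For every $k$,
\[
\min\{e_{k+1},\rho\}\le\min\{e_k,\rho\}+C(r_k-r_{k+1}).
\]
Indeed, for $e_k\le\rho$ this follows from (\ref{eq:key}) and the triangle inequality, and for $e_k>\rho$ the right side is at least $\rho$. So the nonnegative sequence $\min\{e_k,\rho\}+Cr_k$ is nonincreasing and converges. Since $r_k$ converges, so does $\min\{e_k,\rho\}$. Its limit is zero, because $\oX$ is an accumulation point. Thus $X^k\to\oX$.

Now (\ref{eq:key}) holds for all large $k$, and $r_{k+1}\le C(r_k-r_{k+1})^2\to0$. By continuity, $G(\oX)=\mathbf 0$.
\end{proof}

\subsection{Quadratic convergence}
The same two inequalities give the rate.

\begin{theorem}\label{th:quad}
Under Assumption {\rm\ref{ass}}, there is a constant $K$ such that
\[
\dist(X^{k+1},\oX)\le K\,\dist(X^k,\oX)^2\quad\text{for all large }k.
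\]
\end{theorem}

\begin{proof}
By Theorem \ref{th:global}, $X^k\to\oX$ and $r_k\to0$. The map $G$ is locally Lipschitz and vanishes at $\oX$, so $r_k\le Le_k$ for some $L$ and all large $k$. For large $k$, (\ref{eq:key}) and telescoping therefore give
\[
e_{k+1}\le\sum_{j>k}\dist(X^j,X^{j+1})\le Cr_{k+1}\le C^2r_k^2\le C^2L^2e_k^2 .
\]
\end{proof}

The eventual acceptance of full steps \cite[Lemma 3.6]{ZBJ17} was not used, but it can be read off from (\ref{eq:damped}): we have $\alpha_k=1$ whenever $e_k\le\rho$ and $r_k<\gamma$.

\section{Extensions}\label{sec:ext}
Section \ref{sec:conv} makes no use of the formula (\ref{eq:G}). Theorems \ref{th:global} and \ref{th:quad} therefore hold, under Assumption \ref{ass}, for any $C^2$ map from a finite-dimensional Riemannian manifold to a Euclidean space and any smooth retraction defined on the whole tangent bundle.

In particular, they apply to the problem with prescribed entries \cite[section 4]{ZBJ17}. Suppose that nonnegative values are prescribed at the positions in an index set $\cl$. Let $\widehat C_a$ be the matrix with these values on $\cl$ and zeros elsewhere, and let $\cz$ be the space of matrices that vanish on $\cl$. The equation becomes
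\[
H(S,Q,V):=\widehat C_a+S\odot S-Q(\Lambda+V)Q^T=\mathbf 0,\qquad (S,Q,V)\in\cz\times\co(n)\times\cv .
\]
If Algorithm \ref{alg}, applied to $H$, generates an infinite sequence with an accumulation point at which $\D H$ is surjective, then that point is a zero of $H$ and the sequence converges to it quadratically.

A later form of the method has a weaker stopping rule for the CG iteration and an additional divergence hypothesis; see \cite[Algorithm 2.1 and Assumption 3.1]{WZB20}, which follows \cite{ZBJ18}. Our proof covers this form too.

\begin{proposition}
Relax {\rm(\ref{eq:tol2})} to $\he_k<1$. If Assumption {\rm\ref{ass}} holds for the resulting sequence and $\sum_k\alpha_k(1-\he_k)=\infty$, then $G(\oX)=\mathbf 0$ and $X^k\to\oX$ quadratically.
\end{proposition}

\begin{proof}
By (\ref{eq:test}), $r_k$ decreases and $t\sum_k\alpha_k(1-\he_k)r_k\le r_0$, so $r_k\to0$. The derivation of (\ref{eq:size}) and (\ref{eq:lin}) remains valid when $\he_k<1$. Hence $\he_k\le(1+c_1)r_k\le1/2$ for all large $k$ with $X^k\in B$. At indices with $X^k\notin B$, section \ref{sec:conv} uses only that $r_{k+1}\le r_k$. After discarding finitely many iterates, we may therefore apply it with $\he_{\max}=1/2$.
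\end{proof}

\section{Conclusions}\label{sec:concl}
We have reproved the global and quadratic convergence theorems of \cite{ZBJ17} for the same algorithm, the same range of parameters, and the same hypothesis of surjectivity at an accumulation point. The proof is short because both the step length and the new residual are compared with the decrease $r_k-r_{k+1}$, which is summable from the outset. Since the algorithm is unchanged, we refer to \cite{ZBJ17} for numerical tests.

\begin{thebibliography}{99}
\bibitem{AMA05} P.-A. Absil, R. Mahony, and B. Andrews, {\em Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim., 16 (2005), pp. 531--547.

\bibitem{AMS08} P.-A. Absil, R. Mahony, and R. Sepulchre, {\em Optimization Algorithms on Matrix Manifolds}, Princeton University Press, 2008.

\bibitem{C76} J. Caristi, {\em Fixed point theorems for mappings satisfying inwardness conditions}, Trans. Amer. Math. Soc., 215 (1976), pp. 241--251.

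\bibitem{CLJ18} C.-Y. Chiang, M. M. Lin, and X.-Q. Jin, {\em Riemannian inexact Newton method for structured inverse eigenvalue and singular value problems}, arXiv:1810.06775, 2018.

\bibitem{CG05} M. T. Chu and G. H. Golub, {\em Inverse Eigenvalue Problems: Theory, Algorithms, and Applications}, Oxford University Press, 2005.

\bibitem{EW94} S. C. Eisenstat and H. F. Walker, {\em Globally convergent inexact Newton methods}, SIAM J. Optim., 4 (1994), pp. 393--422.

\bibitem{JMPP} C. R. Johnson, C. Mariju\'an, P. Paparella, and M. Pisonero, {\em The NIEP}, in Operator Theory, Operator Algebras, and Matrix Theory, Birkh\"auser, 2018.

\bibitem{O06} R. Orsi, {\em Numerical methods for solving inverse eigenvalue problems for nonnegative matrices}, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 190--212.

\bibitem{PT17} B. Polyak and A. Tremba, {\em New versions of Newton method: step-size choice, convergence domain and under-determined equations}, arXiv:1703.07810, 2017.

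\bibitem{S06} J. P. Simonis, {\em Inexact Newton Methods Applied to Under-Determined Systems}, PhD thesis, Worcester Polytechnic Institute, 2006.

\bibitem{WZB20} Y. Wang, Z. Zhao, and Z.-J. Bai, {\em Riemannian Newton-CG methods for constructing a positive doubly stochastic matrix from spectral data}, arXiv:2006.13439, 2020.

\bibitem{ZBJ17} Z. Zhao, Z.-J. Bai, and X.-Q. Jin, {\em A Riemannian inexact Newton-CG method for nonnegative inverse eigenvalue problems: nonsymmetric case}, arXiv:1706.03480, 2017.

\bibitem{ZBJ18} Z. Zhao, Z.-J. Bai, and X.-Q. Jin, {\em A Riemannian inexact Newton-CG method for constructing a nonnegative matrix with prescribed realizable spectrum}, Numer. Math., 140 (2018), pp. 827--855.

\bibitem{ZYBJ21} Z. Zhao, T.-T. Yao, Z.-J. Bai, and X.-Q. Jin, {\em A Riemannian inexact Newton dogleg method for constructing a symmetric nonnegative matrix with prescribed spectrum}, arXiv:2110.15749, 2021.
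\end{thebibliography}

\vskip 5mm
\noindent{\bf Appendix A.} We check the properties of the retraction stated in section \ref{sec:method}; they are standard \cite[section 4.1]{AMS08}. A tangent vector at $X=(S,Q,V)$ has the form $\xi=(\Delta S,Q\Omega,\Delta V)$, where $\Delta S\in\Rnn$, $\Omega^T=-\Omega$, and $\Delta V\in\cv$. The retraction used in \cite{ZBJ17} is
\[
R_X(\xi)=\big(S+\Delta S,\ {\rm qf}(Q+Q\Omega),\ V+\Delta V\big),
\]
where ${\rm qf}$ is the orthogonal factor of the QR factorization whose triangular factor has positive diagonal. Since $\Omega$ is skew-symmetric, $I+\Omega$ is nonsingular. The Gram--Schmidt formulas then show that $R$ is smooth on the whole tangent bundle, and clearly $R_X(0)=X$.

Differentiating the QR factorization $Q+sQ\Omega=Q(s)U(s)$ at $s=0$ gives $\Omega=Q^TQ'(0)+U'(0)$. Thus $U'(0)$ is both skew-symmetric and upper triangular, hence zero. It follows that $Q'(0)=Q\Omega$, that is, $\D R_X(0)=\mathrm{id}$. The same argument applies when $S$ and $\Delta S$ are restricted to $\cz$.

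\end{document}
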